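# Raising the Edge Connectivity of a Highly Connected Graph by a Constant: a (3/2 + ε)-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider adding a minimum weight set of links to a λ-edge-connected graph so that it becomes (λ + t)-edge-connected. Khuller and Thurimella approximated this problem within a factor of 2 for every t. For arbitrary weights, smaller factors have been published for t = 1, but to our knowledge not for larger t. For every fixed t and ε > 0, we give a randomized polynomial time algorithm with factor 3/2 + ε, provided that λ ≥ ct²/ε² for an absolute constant c. The condition on λ can be dropped when the cuts of size less than λ + t are intervals in a given order of the vertices. The algorithm combines weighted linear matroid parity with a dynamic program.

## 1 Introduction

A network that is being upgraded may have to survive several more failures than it does at present. Raising its connectivity one unit at a time is wasteful, because the approximation losses of the steps add up. We study how to make the whole increase at once.

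**The Multi-Step Augmentation Problem:** We are given a λ-edge-connected multigraph $G_0=(V,E_0)$, a set $E$ of $m$ *links* on $V$ with weights $w\ge 0$, and a target $k=\lambda+t$. An *augmentation* is a set $F\subseteq E$ such that $G_0+F$ is $k$-edge-connected. Each link can be used once, and parallel edges are listed individually. We assume that an augmentation exists, and write $C^*$ for the least weight of one.

**Our Results:** Fix $t$ and $\varepsilon>0$. We give a randomized polynomial time algorithm that always returns an augmentation. With high probability its weight is at most $(3/2+\varepsilon)C^*$, in each of the following cases.

1. $\lambda\ge ct^2/\varepsilon^2$, where $c$ is an absolute constant (Theorem 6.4). Nothing else is assumed about the graph, the links or the weights.
2. $\lambda$ is arbitrary, and we are given an order of $V$ in which every cut of $G_0$ of size less than $k$ has an interval as one of its sides (Theorem 5.6). Such an order exists, for instance, when all these cuts are minimum cuts [DKL76].

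The exponent of the running time depends on $t$ and $\varepsilon$, and is large. We do not improve the factor 2 when $t$ is part of the input, or for general graphs of small connectivity. In particular, the $k$-edge-connected spanning subgraph problem ($\lambda=0$) is not covered.

**Significance of the Results:** In a sufficiently connected graph, any constant increase can be approximated as well as an increase by one is in [TZ23]. For $t\ge2$ the cuts have different demands and no longer form a cactus, so the structure behind that result is not available.

The factor 2 in [KT93] arises because matroid intersection pays for the two directions of a link separately. That paper asks what other matroid algorithms can contribute to approximation. Here matroid parity pays only once for a class of links that we call *far*. The remaining *near* links can be arranged to have bounded width, and a dynamic program pays only once for those. The better of the two solutions gives the factor 3/2.

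**Previous Work:** Frederickson and JáJá [FJ81] obtained the factor 2 for $\lambda=1$, $k=2$. Khuller and Thurimella [KT93], extending [KV94], obtained it for all $G_0$ and $k$. It also follows from Jain's iterative rounding [Ja01]. For $t=1$, Traub and Zenklusen reached $3/2+\varepsilon$, first for trees [TZ25] and then for every $\lambda$ [TZ23]. Cohen-Addad, Drygala, Klein and Svensson reached 1.49 for trees [CDKS26].

Several of our ingredients come from the work on $t=1$. Buying a cheap cover of the heavily covered cuts, and balancing two algorithms that each double one class of links, go back to [Ad19, FGKS18, CTZ21]. Detaching a subtree that links from above rarely enter follows [CDKS26]. Dynamic programming over thin link sets is central to [TZ23, TZ25]. We also use Baker's shifting [Ba94], cut-rank [OS06], the passage from separators to decompositions [RS95], and online gradient descent [Zi03].

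**Related Work:** The factor 2 has recently been beaten for 2-edge-connected spanning subgraphs with bounded costs [X26a], and relative to the cut LP for tree augmentation [X26b]. The directed problem solved in [KT93] now has a near-linear time algorithm for small $k$ [Zh26]. The structure of near-minimum cuts that we use in Section 6 is due to Benczúr and Goemans [Be95, BG08].

## 2 Preliminaries

Let $\varepsilon\le1/4$, $K=\lceil t/\varepsilon\rceil$ and $L=\lceil1/\varepsilon\rceil$. We prove factors of $3/2+O(\varepsilon)$ and rescale $\varepsilon$ at the end. A quantity is *bounded* if it is at most a computable function of $t$ and $\varepsilon$.

Fix a root $r$. For $S\subseteq V$, let $d(S)$ count the edges of the current graph with exactly one end in $S$, and let $E(S)$ be the set of links with exactly one end in $S$. For nonempty $S\subseteq V-r$, put $\mathrm{def}(S)=\max(0,k-d(S))\le t$. Call $S$ *deficient* if $\mathrm{def}(S)>0$.

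A link $uv$ has two *arcs*, $u\to v$ and $v\to u$, each with the weight of the link. Arcs into $r$ are ignored. Let $\rho_X(S)$ count the arcs of $X$ that enter $S$. We call $X$ a *directed cover* if $\rho_X(S)\ge \mathrm{def}(S)$ for all $S$. The links underlying a directed cover form an augmentation.

A minimum weight directed cover $D$ can be computed in polynomial time, and its weight $\beta$ satisfies $C^*\le\beta\le2C^*$ [KT93]. We assume $\beta>0$. To *buy* a link is to move it from $E$ into the graph and delete its arcs from $D$. This leaves $D$ a directed cover.

**Observation 2.1** *Let $X$ be a directed cover and $f=d+\rho_X$. Then $f(A)+f(B)-f(A\cup B)-f(A\cap B)$ is at least the number of arcs of $X$ between $A\setminus B$ and $B\setminus A$.*

Call a nonempty $S\subseteq V-r$ *tight* if $f(S)=k$. At most $t$ arcs enter a tight set. If two tight sets meet, their union and intersection are tight. Hence, if each arc into a vertex enters some tight set, then all of these arcs enter the same tight set.

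Two subsets of $V-r$ *cross* if they meet and neither contains the other. A family is *connected* if its crossing graph is connected. The union of a connected component of a family is a *hull* of the family.

**Observation 2.2** *Suppose that $M$ crosses no member of a connected family. Then either $M$ contains every member, or each member contains $M$ or is disjoint from it.*

Indeed, a member that crosses a subset of $M$, but does not cross $M$, is itself a subset of $M$. It follows that no member of a family crosses a hull, and that the hulls form a laminar family.

## 3 Buying Two Cheap Sets of Links

The first purchase removes the cuts on which a given vector is large.

**Lemma 3.1** *Order $V$ with $r$ first, and let $y\in[0,1]^E$. In polynomial time we can find links of total weight at most $16\varepsilon\, w\cdot y$ that include $t$ links of $E(S)$ for every interval $S\subseteq V-r$ with $y(E(S))>K$.*

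*Proof:* A link $uv$ is a *left link* of $S=[i,j]$ if $u<i\le v\le j$. Right links are defined symmetrically. One of the two kinds has $y$-value more than $K/2$. We treat the intervals for which the left links do.

Choosing one left link for each of a given set of intervals is a *priority line cover* problem: the path edge $(i-1,i)$ must lie under a chosen segment $uv$ whose priority $-v$ is at least $-j$. Given any fractional cover for that problem, an integral cover of at most twice its weight can be found in polynomial time [CGK10].

We apply this $t$ times, always to the unchosen links and to the intervals with fewer than $t$ chosen left links. The unchosen left links of such an interval have value at least $K/2-t\ge K/4$, so $4y/K$ is a fractional cover. The $2t$ applications, left and right, cost at most $(16t/K)\,w\cdot y$. □

The second purchase breaks long chains of crossing sets.

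**Algorithm** *Chop*

**Input:** The family $\mathcal D$ of deficient sets, and the directed cover $D$.

**Output:** A set of links, which are bought.

1. In each component of $\mathcal D$ choose one member as its *source*. The *level* of a member is its distance from the source in the crossing graph.
2. For each arc $a\in D$ that enters some member, fix an inclusion-maximal member $\mathrm{top}(a)$ that it enters.
3. For each residue $j$ modulo $L$, let $D_j$ consist of the arcs $a$ for which the level of $\mathrm{top}(a)$ is congruent to one of $j-2,\dots,j+2$. Buy the links of the lightest $D_j$.

The purchase has weight at most $5\beta/L\le5\varepsilon\beta$.

To describe its effect, suppose that some members of $\mathcal D$ are declared *small*, in such a way that a member contained in a small member is small. The algorithm does not depend on this choice. The maximal small members are the *peaks*. Distances between peaks are measured in the crossing graph of the peaks.

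- A peak is *plain* if only small members cross it and it does not contain the source of its component.
- A plain peak is *quiet* if it contains no head of an arc of $D$ that enters a non-small member.
- A peak is *cleared* if, after Chop, neither it nor any member crossing it is deficient.

**Lemma 3.2** *Let $M_0$ be a peak. If all peaks within distance $L$ of $M_0$ are plain, then there is a path of peaks $M_0,\dots,M_{L-1}$ whose levels fall by one at each step. If all those peaks are quiet, then one peak on this path is cleared.*

*Proof:* Since $M_i$ is not the source, it is crossed by a member $S$ one level lower, and $S$ is small. Let $M_{i+1}$ be a peak containing $S$. It crosses $M_i$, so its level is at least that of $S$. Suppose $M_{i+1}\ne S$. A shortest path from $S$ to the source starts inside $M_{i+1}$ and does not end inside it. By Observation 2.2, a later member of this path crosses $M_{i+1}$. So the level of $M_{i+1}$ equals that of $S$.

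For the second claim, let $M$ be the peak on the path whose level is congruent to the chosen residue $j$. Let $S$ be equal to $M$ or cross it, and let $a\in D$ enter $S$. The set $S$ lies in a peak within distance one of $M$. That peak is quiet, so $a$ enters only small members.

Let $S'\supseteq S$ be a maximal member entered by $a$. Being small, $S'$ equals or crosses $M$. Also, $\mathrm{top}(a)$ equals or crosses $S'$. Hence $a\in D_j$. Every arc of $D$ entering $S$ is therefore bought, and $S$ is no longer deficient. □

## 4 Increasing Edge Connectivity by t (for interval instances)

In this section and the next, $V=\{0,\dots,n\}$, $r=0$, and every deficient set is an interval. Buying links preserves this property.

We first define what the dynamic program optimizes over. An *item* is either a link, which supplies both of its arcs, or a single arc of a link, whose tail may have been moved toward its head. Moving the tail can only shrink the family of intervals that the arc enters. Each item has the weight of its link. A *scheme* is a set of items in which no arc of a link is used twice. It is *feasible* if its arcs form a directed cover, and then its underlying links form an augmentation.

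Let $H$ be the symmetric matrix with $H_{ij}=\mathrm{def}([i,j])$ for $1\le i\le j\le n$, and with zeros in row and column 0. For a scheme and a set $Y\subseteq V$, let $\mu(Y)$ be the sum of

- the number of pairs $\{i,i+1\}$ with exactly one end in $Y$,
- the number of items with exactly one end in $Y$, and
- the real rank of $H[Y,V\setminus Y]$.

Each term is invariant under complementation and subadditive under union. The scheme has *width* at most $\omega$ if $V$ can be split in two recursively, down to single vertices, so that every part has $\mu\le\omega$. Below, $\omega$ is the bounded number given by Lemma 5.5.

The algorithm works in rounds. Each round uses a vector $x$ as a prediction of an optimal augmentation, and returns a vector $p$ with which the prediction is corrected.

**Algorithm** *Round*

**Input:** The instance, the cover $D$, and $x\in[0,1]^E$ with $w\cdot x\le\beta$.

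**Output:** An augmentation, and a vector $p\ge0$ on the links.

1. *(Purchases.)* Put $y_e=1$ if $D$ contains an arc of $e$, and $y_e=x_e$ otherwise. Buy the links of Lemma 3.1, and let $\mathcal D_1$ be the family of sets that are still deficient. Run Chop, and let $\mathcal D_2$ be the family that remains. From now on $d$, $\mathrm{def}$, $H$, $E$ and $D$ refer to the resulting instance.

2. *(Regions.)* For a hull $U$ of $\mathcal D_2$, let $\mathrm{Up}(U)$ be the set of links having an arc with head in $U$ that enters a deficient proper superset of $U$. Call $U$ a *region* if $y(\mathrm{Up}(U))\le\varepsilon$. Every maximal hull is a region. Each deficient set *belongs* to the smallest region containing it.

3. *(Near and far links.)* An arc *serves* a region $T$ if it enters a set that belongs to $T$. The regions served by an arc are nested, and the largest, if there is one, is its *home*. A link is *near* if one of its arcs has its tail inside its home. All other links are *far*.

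4. *(First solution.)* For each region $T$ make a copy of $V-r$. All copies share $r$. Each copy contains the arcs of all edges and links, with the following prices and changes.
   - An arc of a link $e$ costs $w_e$ if it serves $T$. All other arcs are free.
   - An arc of a link whose tail is outside $T$ gets $r$ as its tail.
   - If both arcs of a far link $e$ have homes, their copies in these homes may be taken together for $w_e$.

   Find a cheapest selection of arcs such that at least $k$ of them enter each nonempty subset of each copy. Take the links that have a selected arc serving the region of its copy.

5. *(Second solution.)* Find a feasible scheme that is no heavier than any feasible scheme of width at most $\omega$. Return the lighter of the two solutions, together with the purchases.

6. *(Correction.)* Start with $p=0$.
   - For each region $T$ and each $e\in\mathrm{Up}(T)$, add to $p_e$ the weight of the arcs of $D$ that serve $T$.
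   - For $a\in D$, let its *range* $R_a$ be the union of the deficient sets that $a$ enters. A near link from $R_a$ to a vertex $u$ on the left of $R_a$ is *rare for $a$* if the near links from $R_a$ to $[0,u]$ have total $y$-value less than $\varepsilon$. Rare links to the right are defined symmetrically. Add $w_a$ to $p_e$ for each $e$ that is rare for $a$. Also add $\varepsilon w_a/K$ to $p_e$ for each $e\in E(R_a)$.

Every $S\in\mathcal D_1$ has $y(E(S))\le K$. A union of intervals through a common vertex is the union of two of them, so $y(E(R_a))\le2K$.

**Observation 4.1** *If an arc serves a region $T$ that is not its home, then its link is in $\mathrm{Up}(T)$.*

Indeed, the arc enters a set that belongs to its home. This set meets $T$, is not inside $T$, and does not cross $T$.

**Lemma 4.2** *The purchases weigh at most $37\varepsilon\beta$. Moreover $p\cdot x\le5\varepsilon\beta$, and $p_e\le3\beta$ for every link $e$.*

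*Proof:* The first claim follows from $w\cdot y\le2\beta$. Links underlying $D$ have $y$-value 1, so by Observation 4.1 each arc of $D$ serves at most one region. The regions therefore contribute at most $\varepsilon\beta$ to $p\cdot y$. The rare links contribute at most $2\varepsilon\beta$, and so do the sets $E(R_a)$. Finally, $x\le y$, and each of the three contributions to $p_e$ is at most $\beta$. □

Let $F$ be an optimal augmentation with the bought links removed, and let $F_{\rm near}$ and $F_{\rm far}$ be its near and far links.

**Lemma 4.3** *Step 4 can be carried out in randomized polynomial time. With high probability it gives an augmentation of weight at most $2w(F_{\rm near})+w(F_{\rm far})+p(F)$.*

*Proof:* Let $S$ belong to $T$. A link arc that enters $S$ in the copy for $T$ also enters $S$ in the original graph, and so it serves $T$. Hence the links taken form an augmentation.

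For the weight, select the arcs of all edges in every copy. In the copy for $T$, also select $D$ if $F$ meets $\mathrm{Up}(T)$, and the arcs of $F$ otherwise. Copies of the first kind cost at most $p(F)$ in total. In copies of the second kind, Observation 4.1 shows that an arc is paid for only in its home. So a near link is paid for at most twice, and a far link at most once.

It remains to find the cheapest selection. By the uncrossing argument after Observation 2.1, a minimal selection has exactly $k$ arcs into every vertex other than $r$. Given these indegrees, $k$ or more arcs enter a set $S$ if and only if at most $k(|S|-1)$ arcs have both ends in $S$. Arcs out of $r$ do not occur in this last condition.

Work over a large prime field. Give each vertex a private $k$-dimensional space. Assign to the arcs into it Vandermonde vectors in that space, which we call *head vectors*. In a further space, assign to each arc $u\to v$ with $u\neq r$ the vector $(\chi_u-\chi_v)\otimes\xi$, where $\xi$ is a fresh random vector of length $k$.

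If a set of these second vectors is independent, then its arcs obey the bound $k(|S|-1)$. Conversely, a fixed arc set that obeys the bound is a union of $k$ forests, by Nash-Williams' theorem. Its vectors are independent when the $\xi$ are suitable unit vectors, and hence with high probability when the $\xi$ are random. Each arc out of $r$ gets a new private coordinate as its second vector.

Now form pairs of vectors. Each arc gives the pair consisting of its head vector and its second vector. Each joint offer in Step 4 concerns two arcs out of $r$, and gives the pair of their head vectors. Give a pair a large reward for each head vector it contains, minus its price. A maximum weight collection of pairs with independent union is then the required selection. Such a collection is found in polynomial time by the weighted linear matroid parity algorithm of Iwata and Kobayashi [IK22]. If some vertex receives fewer than $k$ arcs, the random choice has failed and we discard this solution. □

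**Lemma 4.4** *Step 5 can be carried out in polynomial time.*

*Proof:* Consider the sets $Y$ for which the first and third terms of $\mu(Y)$ are at most $\omega$. There are polynomially many. A *partial scheme* on $Y$ is a set of items, each with an end in $Y$, that uses no arc with head in $Y$ twice. Its items with one end outside $Y$ are *boundary* items, and we allow at most $\omega$ of them. The other items are *inner*.

The *position* of a vertex records how it compares with the ends of the boundary items and with the ends of the maximal intervals of $Y$. The *class* of a vertex is its position together with, if it lies in $Y$, its row in $H[Y,V\setminus Y]$. That matrix has at most $(t+1)^\omega$ different rows, so the number of classes is bounded.

Let $g(i,j)$ count the inner arcs that enter $[i,j]$. For each pair of classes we record one number, taken over the intervals $[i,j]\subseteq[1,n]$ with ends in those classes:

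- if both classes lie in $Y$, the maximum of $\max(0,H_{ij}-g(i,j))$;
- otherwise, the minimum of $\min(t,g(i,j))$.

These numbers and the boundary items form the *signature*. There are polynomially many signatures.

A feasible scheme stays feasible when its part on $Y$ is replaced by a partial scheme with the same signature. To see this, fix an interval $[i,j]$. The contribution of the boundary items depends only on the positions of $i$ and $j$. The contribution of the items outside $Y$ depends on an end in $Y$ only through its position. Similarly, $g$ depends on an end outside $Y$ only through its position. So we can move the ends that lie in $Y$, within their classes, to vertices at which the old partial scheme attains the recorded number. The old constraint for that interval implies the new constraint for $[i,j]$.

For each $Y$ and each signature, store the lightest partial scheme found. For single vertices, enumerate them all. For larger $Y$, try all splits into two sets and all pairs of stored partial schemes that agree on the items between these sets. Given a feasible scheme of width at most $\omega$, replace its parts by stored ones, from the leaves of its decomposition upward. This shows that a feasible scheme of no greater weight is stored at $V$. □

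## 5 Bounding the Width

We construct a feasible scheme $X$ that pays only once for the near links of $F$, and then show that its width is bounded.

Call $a\in D$ *spoiled* if $F$ contains a link that is rare for $a$, or more than $K/\varepsilon$ links of $E(R_a)$. The set $P$ of spoiled arcs weighs at most $p(F)$. Let $O$ be a minimal set of arcs of $F$ such that $P\cup O$ is a directed cover.

Each $b\in O$ enters a tight set $S_b$. Fewer than $\mathrm{def}(S_b)$ arcs of $P$ enter $S_b$, so some unspoiled arc $a(b)\in D$ enters it. In particular $S_b\subseteq R_{a(b)}$.

Each near link with both arcs in $O$ becomes a link item. Every other arc of $P\cup O$ becomes a single item. As long as feasibility permits, delete a single item or move its tail one step toward its head. Let $X$ be the resulting scheme. The sets $S_b$ remain tight. Each single item $u\to v$ now enters a tight interval that ends next to $u$. Also,

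$$w(X)\le w(F_{\rm near})+2w(F_{\rm far})+p(F).\tag{1}$$

**Lemma 5.1** *If $I\subseteq[1,n]$ is an interval with $d(I)\le\lambda+s$, then $H[I,V\setminus I]$ has rank at most $2(s+t+1)^2+2$.*

*Proof:* Consider the columns to the right of $q=\max I$, and ignore the row $\min I$. Put $A_i=[i,q]$ and $B_j=[q+1,j]$, and let $e(\cdot,\cdot)$ count the edges between two sets.

If $H_{ij}>0$, then uncrossing $I$ with $[i,j]$ gives $d(A_i),d(B_j)\le\lambda+s+t$. Every cut has size at least $\lambda$, so it follows that

$$e(A_i,B_j)\ge(\lambda-t)/2,\qquad e(I,B_j)\le(\lambda+2s+t)/2.$$

Let $i^*$ and $j^*$ be the largest nonzero row and column. Then $e(I\setminus A_{i^*},B_{j^*})\le s+t$. Now

$$d([i,j])=d(A_i)+d(B_j)-2e(I,B_j)+2e(I\setminus A_i,B_j).$$

So a nonzero row $i$ is determined by the number $d(A_i)$ and by the set of edges between $I\setminus A_i$ and $B_{j^*}$. These edge sets are nested. Each of the two data therefore takes at most $s+t+1$ values. The columns to the left of $I$ are treated in the same way. □

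Call an interval *basic* if it is deficient and tight for $X$, or if it is the range of an unspoiled arc.

**Lemma 5.2** *The function $\mu$ is bounded on single vertices and on basic intervals.*

*Proof:* All arcs into a vertex enter one tight set, so there are at most $t$ of them. The single items going right from a vertex $u$ all enter the union of their tight intervals, each of which starts at $u+1$. So there are at most $t$ of these, and likewise at most $t$ going left. This settles single vertices.

A basic interval $I$ has $d(I)\le\lambda+2t$ and $\rho_X(I)\le K/\varepsilon+2K$. By Lemma 5.1, it remains to count the single items that leave $I$, say to the right. Let $q=\max I$. Suppose that such an item has tail $u<q$, and let $i\in I$ with $i\le u$. Observation 2.1, applied to $[i,q]$ and the tight interval of the item, gives

$$f([i,q])\ge f([u+1,q])+1.$$

Since $f\ge k$, there are at most $f(I)-k$ different tails $u<q$. Each tail, including $q$, accounts for at most $t$ items. □

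The next lemma is where Chop is used. It does not involve $F$.

**Lemma 5.3** *There are $\eta>0$ and $W$, depending only on $t$ and $\varepsilon$, with the following property. Let $\pi$ be a probability distribution on $V$ that gives each vertex mass less than $\eta$. Then there is an interval $J$ with $\eta\le\pi(J)\le1-\eta$ such that the near links in $E(J)$ have $y$-value at most $W$, and $H[J,V\setminus J]$ has rank at most $W$.*

*Proof:* Put

$$N_0=(2K+2)(4L+2),\qquad N_1=(2K/\varepsilon+2)N_0,\qquad \eta=\frac1{8(N_0+1)(N_1+1)}.$$

Chop buys at most $K$ links across each $S\in\mathcal D_1$, so $d(S)\le k+K$. If some such $S$ has mass in $[\eta,1-\eta]$, take $J=S$ and use Lemma 5.1.

Otherwise each member of $\mathcal D_1$ is *small*, with mass less than $\eta$, or *large*, with mass more than $1-\eta$. Let $C$ be the intersection of the large members, or $[1,n]$ if there are none. It is the intersection of a family $\mathcal B$ of at most two large members, and $\pi(C)>1-2\eta$. A *cluster* is a maximal hull of the family of small members of $\mathcal D_2$. The clusters are disjoint intervals.

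*Claim: for each cluster $U$, the interval $U\cap C$ is covered by at most $N_0$ small members of $\mathcal D_1$.*

Take a cover by as few peaks of $\mathcal D_1$ as possible, say $M_1,\dots,M_N$ from left to right, and suppose that $N>N_0$. By minimality, $M_2,\dots,M_{N-1}$ lie in $U\cap C$, and each vertex is in at most two of the $M_i$. Also, no small member meets both $M_i$ and $M_{i+3}$. Hence, for $2L+2\le i\le N-2L-1$, every peak within distance $L$ of $M_i$ lies in $M_{i-2L}\cup\dots\cup M_{i+2L}$.

No peak contains $U$. By Observation 2.2, every peak that meets $U$ therefore equals or crosses a member of the connected family whose union is $U$. So all these peaks lie in one component of $\mathcal D_1$, and none of them is cleared.

Mark one vertex of the source of that component. Also mark each head in $C$ of an arc of $D$, as it stood before Chop, that enters a large member. Such an arc enters a member of $\mathcal B$, so there are at most $2K+1$ marks in all. A peak inside $U\cap C$ with no mark is quiet. Each mark excludes at most $4L+2$ indices $i$, and the two ends together exclude $4L+2$. So for some $i$, all peaks within distance $L$ of $M_i$ are quiet. By Lemma 3.2 one of them is cleared. This contradiction proves the claim.

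A cluster $U\subseteq C$ is a hull of $\mathcal D_2$, and its deficient proper supersets are large. So $\mathrm{Up}(U)$ consists of links from $U$ that leave a member of $\mathcal B$. It follows that at most $2K/\varepsilon$ of these clusters are not regions. At most two further clusters meet both $C$ and its complement. By the claim, the parts in $C$ of all these exceptional clusters are covered by a family $\mathcal A$ of at most $N_1$ small members of $\mathcal D_1$.

Remove from $C$ its two end vertices and the members of $\mathcal A$. What remains has mass at least $1/2$, so it contains an interval of mass at least $4(N_0+1)\eta$. Each cluster has mass less than $N_0\eta$ in $C$. So this interval contains an interval $J$ with $\eta\le\pi(J)\le(N_0+1)\eta$ that splits no cluster.

No deficient interval has exactly one end in $J$. A small one lies in a cluster, and a large one contains $C$. So the rank is zero.

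Finally, consider a link of $E(J)$ that is in no $E(S)$ with $S\in\mathcal A\cup\mathcal B$. Its arcs enter no large set. Its ends are not in a common cluster, and a cluster containing one of them is a region. So the home of either arc, if it has one, lies in the cluster of its head and misses its tail. The link is therefore far. Thus the near links in $E(J)$ have value at most $(N_1+2)K$. □

**Lemma 5.4** *There are $\eta'>0$ and $W'$, depending only on $t$ and $\varepsilon$, with the following property. If a probability distribution $\pi$ gives each vertex mass less than $\eta'$, then some set $Q$ has $\eta'\le\pi(Q)\le1-\eta'$ and $\mu(Q)\le W'$.*

*Proof:* Let $N_2=2(6+4K+W/\varepsilon)+2$ and $\eta'=\eta/(N_2+1)$. By Lemma 5.2 we may assume that each basic interval is *light*, with mass less than $\eta'$, or *heavy*, with mass more than $1-\eta'$. Let $C$ be the intersection of the heavy ones, or $V$ if there are none. It is the intersection of at most two of them.

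Take $J$ from Lemma 5.3. Call a range $R_a\subseteq J$ *popular* if the near links from $R_a$ to $V\setminus J$ have $y$-value at least $\varepsilon$. At most $W/\varepsilon$ popular ranges are pairwise disjoint. Since they are intervals, some set of at most $W/\varepsilon$ vertices meets them all. Mark the following vertices:

- the vertices of that set;
- the ends of $J$, their neighbors outside $J$, and the ends of $C$;
- the heads of the arcs of $D$ that enter $C$, of which there are at most $4K$.

Let $Z$ be the union of $V\setminus C$ and of all light basic intervals that contain a mark. Two intervals per mark suffice. So $Z$ is a union of at most $N_2$ sets, each with mass less than $\eta'$ and bounded $\mu$. We show that every item with exactly one end in $J$ has an end in $Z$.

First consider a single item $u\to v$, and its tight interval $S$ ending next to $u$. If $S$ is heavy, then $u\notin C$. Otherwise $S$ contains an end of $J$ or a neighbor of $J$, so $v\in Z$.

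Now consider a link item $uv$ with $v\in J$. Let $b$ be the arc $u\to v$, and let $a=a(b)$. If $S_b$ is heavy, then $u\notin C$. So suppose that $S_b$ is light.

*Case 1: $R_a$ is heavy.* The head of $a$ lies in $S_b$, and its tail is outside $R_a$. If the head is in $C$, then it is marked. Otherwise, either $v\notin C$ or $S_b$ contains an end of $C$. In each case $v\in Z$.

*Case 2: $R_a$ is light.* If $R_a\not\subseteq J$, then $R_a$ contains an end of $J$. If $R_a\subseteq J$, then $uv$ is a near link of $F$ from $R_a$ to $V\setminus J$. It is not rare for $a$, because $a$ is unspoiled, so $R_a$ is popular. Either way $R_a$ contains a mark, and $v\in Z$.

Put $Q=J\setminus Z$. Then $\eta'\le\pi(Q)\le1-\eta$. An item with exactly one end in $Q$ has exactly one end in $Z$, so the number of such items is bounded. The other two terms of $\mu(Q)$ are bounded by subadditivity. □

**Lemma 5.5** *The scheme $X$ has bounded width.*

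*Proof:* Increase $W'$ so that it also bounds $\mu$ on single vertices, and let $\omega=2W'/\eta'+W'$. We split any $Y$ with $|Y|\ge2$ and $\mu(Y)\le\omega$ into two parts with $\mu\le\omega$. If $\mu(Y)<2W'/\eta'$, split off any vertex.

Otherwise place $\mu(Y)$ tokens on $Y$. Put one on the end in $Y$ of each pair and each item counted by $\mu(Y)$, and one on each row of a row basis of $H[Y,V\setminus Y]$. If $Q$ holds $\tau(Q)$ tokens, then

$$\mu(Y\cap Q)\le\tau(Q)+2\mu(Q).$$

This is clear for the first two terms of $\mu$. For the rank term, let $\sigma$ be the rank of $H[Q,V\setminus Q]$. The columns outside $Q$ contribute at most $\sigma$. On the columns in $Q\setminus Y$, all rows are spanned by the basis rows, and the basis rows outside $Q$ have rank at most $\sigma$ there.

Let $\pi=\tau/\mu(Y)$. If some vertex has mass at least $\eta'$, split it off. Otherwise split $Y$ by the set $Q$ of Lemma 5.4. Each part is a single vertex or has $\mu\le(1-\eta')\mu(Y)+2W'\le\mu(Y)$. □

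**Theorem 5.6** *Fix $t$ and $\varepsilon>0$. Suppose that $G_0$ is $\lambda$-edge-connected, and that we are given an order of $V$ in which every cut of size less than $\lambda+t$ has an interval as one of its sides. Then a randomized polynomial time algorithm finds an augmentation to connectivity $\lambda+t$ whose weight, with high probability, is at most $(3/2+\varepsilon)C^*$.*

*Proof:* Take the first vertex as $r$, so that all deficient sets are intervals. Start with $x=0$, and run Round $\lceil18m^2/\varepsilon^2\rceil+1$ times, always on the original instance. After each run, add $\varepsilon p/(9m\beta)$ to $x$ and project onto $\{x\in[0,1]^E:w\cdot x\le\beta\}$. Then round each coordinate down to a multiple of $\varepsilon^2/(36m^2)$. Return the lightest augmentation found.

Let $\chi$ be the incidence vector of an optimal augmentation. It lies in the set onto which we project. Suppose that $p\cdot\chi>6\varepsilon\beta$ in some round. By Lemma 4.2, $p\cdot(\chi-x)>\varepsilon\beta$ and $\|p\|^2\le9m\beta^2$. So the addition reduces $\|x-\chi\|^2$ by at least $\varepsilon^2/(9m)$. The projection does not increase this quantity, and the rounding adds at most $\varepsilon^2/(18m)$. Its initial value is at most $m$. Hence some round has $p(F)\le6\varepsilon\beta$.

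In that round, the second solution obeys the bound (1), by Lemmas 4.4 and 5.5. Averaging (1) with the bound of Lemma 4.3 and adding the purchases gives weight at most

$$\tfrac32C^*+43\varepsilon\beta\le\left(\tfrac32+86\varepsilon\right)C^*.$$

Rescaling $\varepsilon$ completes the proof. □

## 6 Increasing Edge Connectivity from λ to λ + t (for large λ)

In general the deficient sets are not intervals of any order. An example is a wheel with a heavy rim, where the short segments of the rim are deficient and all of them avoid the hub. We show that when $\lambda\ge ct^2/\varepsilon^2$, for a large absolute constant $c$, all such obstructions can be removed cheaply. In this range there are $O(|V|^2)$ deficient sets, and they can be listed in polynomial time [NNI97].

A *side* is a deficient set or the complement of one. A *cycle* is a cyclic sequence of at least three sides with the following properties:

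- consecutive sides meet, and neither contains the other;
- nonconsecutive sides are disjoint;
- if there are exactly three sides, none contains the intersection of the other two;
- some vertex lies in none of the sides. We say that the cycle *avoids* such a vertex.

The *atoms* of a family are the classes of vertices that no member separates. We use the following consequences of the polygon representation of near-minimum cuts.

**Theorem 6.1** ([Be95, BG08]) *Let $t<\lambda/5$, and let $\mathcal C$ be a connected family of at least two deficient sets. Call an atom of $\mathcal C$ outside if no cycle of sides of $\mathcal C$ avoids it. Then:*

*(i) the outside atoms have a cyclic order in which each side of $\mathcal C$ occupies a nonempty circular interval;*

*(ii) two sides of $\mathcal C$ meet if and only if they share an outside atom;*

*(iii) every cycle has at least $\lambda/t$ sides.*

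**Observation 6.2** *A union of sides with a common vertex is the union of two of them.*

Otherwise three sides have a common vertex, and each has a vertex that the other two lack. Counting edge by edge, the sum of their cut sizes is at least the sum of the cut sizes of their intersection and their three private parts. This gives $3k>4\lambda$, which is false.

Now let $\mathcal D$ be the family of deficient sets at any stage. Suppose that it has a cycle avoiding a vertex $z$, and let $\mathcal C$ be the component of this cycle. Declare a member of $\mathcal D$ small if it is contained in a side of $\mathcal C$ that avoids $z$.

Let $\Omega$ be the union of the complements of two kinds of sets: the members of $\mathcal C$ that contain $z$, and the members of $\mathcal D\setminus\mathcal C$ that contain the hull of $\mathcal C$. All these complements contain $r$, so $\Omega$ is the union of at most two of them. By Observation 2.2, a non-small member that meets the hull of $\mathcal C$ is of one of the two kinds. It therefore contains $V\setminus\Omega$.

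**Lemma 6.3** *Let $Z$ be any set of at most $2K+1$ vertices. There is a peak $M_0\in\mathcal C$ such that every peak within distance $L$ of $M_0$ is disjoint from $\Omega\cup Z$, and is crossed by a member of $\mathcal D$ that is a side of the given cycle.*

*Proof:* In this proof all sides are sides of $\mathcal C$ that avoid $z$. A family of them is a *wrap* if every two consecutive outside atoms lie in a common member. The given cycle is a wrap. Otherwise, cutting the circle at an uncovered pair would represent a chordless cycle of length at least four as an interval graph.

Take a smallest wrap $A_1,\dots,A_s$, in cyclic order, with each $A_i$ a maximal side. The complements of any two sides contain $z$, so by (ii) they share an outside atom. Hence $s\ge3$. By minimality and (ii), the wrap is a cycle. So $s\ge\lambda/t\ge cKL/4$.

Minimality also shows that a side meets at most three of the $A_i$, and these are consecutive: a side reaching from $A_i$ to $A_{i+3}$ could replace the two between them. By (ii), two sides that meet also meet a common $A_i$. Along a sequence of sides in which neighbors meet, the index therefore moves by at most two at each step.

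Each of the two sets that form $\Omega$ is either a side or is disjoint from the hull of $\mathcal C$. Call those of the first type, and the vertices of $Z\cup\{r\}$, *obstacles*. The sides that meet a given obstacle all meet one fixed side. So only $O(L)$ of the $A_i$ are within $L$ steps of a side that meets a given obstacle. There are $O(K)$ obstacles. For large $c$, some $A_i$ is within $L$ steps of no such side, and we take it as $M_0$. It avoids $r$ and is maximal, so it is a peak.

Let $M$ be a peak within distance $L$ of $M_0$. It belongs to $\mathcal C$ and misses $\Omega\cup Z$. Some side $A$ of the given cycle contains both the last outside atom of $M$ and the next one. If $r\in A$, then $A\subseteq\Omega$, which is impossible because $A$ meets $M$. So $A$ is a small member that meets the peak $M$ and is not inside it. Hence it crosses $M$. □

**Algorithm** *Augment*

**Input:** $G_0$, $E$, $w$ and $k=\lambda+t$, with $\lambda\ge ct^2/\varepsilon^2$.

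**Output:** An augmentation.

1. Compute $D$, and let $y$ be the incidence vector of its links. Assign levels to the deficient sets as in Step 1 of Chop.
2. Find an order of $V$, with $r$ first, in which the sets of even level are intervals. Find another for the sets of odd level. Apply Lemma 3.1 to $y$ in each order, and buy both sets of links.
3. Run Chop on the sets that are still deficient, with new sources and levels.
4. Find an order in which the remaining deficient sets are intervals, and apply Theorem 5.6.

**Theorem 6.4** *There is an absolute constant $c$ with the following property. For every fixed $t$ and $\varepsilon>0$, a randomized polynomial time algorithm, given any $\lambda$-edge-connected graph with $\lambda\ge ct^2/\varepsilon^2$ and any nonnegative link weights, finds an augmentation to connectivity $\lambda+t$ whose weight, with high probability, is at most $(3/2+\varepsilon)C^*$.*

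*Proof:* For $\varepsilon\ge1/2$ the links of $D$ suffice. For smaller $\varepsilon$ we may rescale by a constant factor, so we keep the conventions of Section 2.

We must show that the three orders exist. If a family has no cycle, then all atoms of each of its components are outside. By Theorem 6.1(i), each component then consists of intervals in an order of its atoms that starts with the atom of $r$. By Observation 2.2, these orders nest into one order of $V$. Such an order can be found by the consecutive ones test [BL76]. So it suffices to exclude cycles.

Suppose that the sets of one parity in Step 2 contain a cycle. Consecutive cuts of the cycle cross, so they all have the same level $\ell$. Apply Lemma 6.3, with $Z$ consisting of one vertex of the source. All peaks within distance $L$ of $M_0$ are plain. Each is crossed by a side of the cycle, so its level is $\ell-1$, $\ell$ or $\ell+1$. But Lemma 3.2 gives $L\ge4$ different levels, a contradiction.

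After Step 2, at most $K$ links of $D$ cross each deficient cut. Suppose that a cycle survives Step 3. Apply Lemma 6.3 to this cycle, in the family given to Chop. Let $Z$ consist of one vertex of the source, and the heads of the arcs of $D$ from $\Omega$ to $V\setminus\Omega$. There are at most $2K$ such arcs, because $\Omega$ is a union of at most two sides. A non-small member that meets the hull of $\mathcal C$ contains $V\setminus\Omega$, so all peaks within distance $L$ of $M_0$ are quiet. By Lemma 3.2 one of them is cleared. It is crossed by a side of the cycle, which is therefore no longer deficient. This is again a contradiction.

Steps 2 and 3 spend at most $37\varepsilon\beta\le74\varepsilon C^*$. The remaining instance has optimum at most $C^*$. By Theorem 5.6 the total weight is $(3/2+O(\varepsilon))C^*$, and rescaling $\varepsilon$ changes only the constant $c$. □
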